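\documentclass[10pt,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}

\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\a{\boldsymbol{a}}
\def\u{\boldsymbol{u}}
\def\vv{\boldsymbol{v}}
\def\R{\mathbf{R}}
\def\E{\mathbf{E}}
\def\C{\mathcal{C}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A sharp threshold for quasi-convexity and for the global convergence of IRLS in non-convex patch regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-Local Patch Regression minimizes a weighted sum of $p$-th powers of distances between patches. The cost is non-convex for $0<p<1$, yet iteratively reweighted least-squares (IRLS) was observed in \cite{C13} to find the global minimum almost always. We study this question when the weighted distribution of the patches is log-concave, with no symmetry assumed, and find a phase transition at an explicit exponent $p_*\approx0.2037$, the same in every dimension $d\geq2$. For $p\geq p_*$, the expected cost always has convex sublevel sets, and IRLS converges globally under every convex constraint. For $p<p_*$, both statements fail, already for the uniform distribution on a box and a one-parameter affine model. For $n$ independent patches, $d\geq3$ and $p\geq p_*$, we prove that IRLS started at the Non-Local Means estimate converges linearly to the exact global minimizer, except with probability $n^{1-d/(3-p)+o(1)}$. This holds even without regularization, when every patch is a local minimizer.
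\end{abstract}

\begin{IEEEkeywords}
Non-local patch regression, iteratively reweighted least-squares, quasi-convexity, log-concave distribution, needle decomposition, global convergence.
\end{IEEEkeywords}

\section{Introduction}

Non-Local Means (NLM) \cite{BCM} denoises an image by averaging similar patches. Given a reference patch $\a_0\in\R^d$ and neighbors $\a_1,\ldots,\a_n$, it returns their mean with the weights $w_j=\exp(-\|\a_j-\a_0\|^2/h^2)$. Chaudhury and Singer \cite{CS12,CS13} made the method more robust by minimizing instead
\begin{equation}\label{cost}
\Phi_n(\x)=\frac1n\sum_{j=1}^n w_j|\x-\a_j|_\eps^p,\qquad |\x|_\eps^2=\|\x\|^2+\eps .
\end{equation}
This is Non-Local Patch Regression (NLPR). The intended cost has $\eps=0$, and $\eps>0$ is a regularization.

We allow the patch to be restricted to a nonempty closed convex set $\C$, such as the span of a few dictionary elements. Plain NLPR has $\C=\R^d$. With $\Pi$ the projection onto $\C$, the IRLS update is
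\begin{equation}\label{irls}
\x^{(t+1)}=\Pi\Big(\frac{\sum_j\mu_j^{(t)}\a_j}{\sum_j\mu_j^{(t)}}\Big),\qquad \mu_j^{(t)}=w_j|\x^{(t)}-\a_j|_\eps^{p-2}.
\end{equation}

Chaudhury \cite{C13} analyzed \eqref{irls} for $\C=\R^d$ and $\eps>0$ by the majorize-minimize method of \cite{VE}. He obtained global linear convergence for $1\leq p\leq2$, and local convergence under extra assumptions for $0<p<1$. He also reported that the NLM initialization nearly always leads to the global minimum, and asked for a finer analysis of the non-convex regime. For $\eps>0$, convergence to some stationary point follows from arguments based on the \L ojasiewicz inequality \cite{ABS,YT}. These do not say which stationary point is reached.

Some assumption on the patches is needed, since two distant clusters can produce two local minima. We assume that their weighted distribution is log-concave. In one dimension, Ibragimov's theorem \cite{Ibr} then makes the expected cost unimodal. In higher dimensions, Anderson's theorem \cite{And} requires symmetry and does not give convex sublevel sets. The theorems of Pr\'ekopa and Brascamp--Lieb \cite{Pre,BL} do give convex level sets, but they require a concavity of the kernel that is not available for $0<p<1$.

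We show that the expected cost has convex sublevel sets for every log-concave distribution if and only if $p\geq p_*\approx0.2037$. We then show that, in this range, IRLS run on the actual patches finds the global minimizer with high probability.

\section{Convergence Analysis}

Throughout, $0<p<1$, $\kappa=2-p$ and $q=\sqrt{1-p}$. By a log-concave density we mean a log-concave function with finite positive integral. Such a function is bounded and decays exponentially. For a log-concave density $f$ on $\R^d$, $d\geq2$, put
\begin{equation*}
\Phi(\x)=\int|\x-\a|_\eps^pf(\a)\,d\a,\qquad M(\x)=\int|\x-\a|_\eps^{p-2}f(\a)\,d\a .
\end{equation*}
The function $\|\a\|^{p-2}$ is locally integrable. Hence $M$ is continuous and $\Phi$ is $C^2$, also for $\eps=0$. For a unit vector $\u$,
\begin{align*}
\Phi'(\x)&=p\int|\x-\a|_\eps^{p-2}(\x-\a)f(\a)\,d\a,\\
\u^T\Phi''(\x)\u&=p\int|\x-\a|_\eps^{p-2}\Big[1-\kappa\frac{(\u^T(\x-\a))^2}{|\x-\a|_\eps^2}\Big]f(\a)\,d\a .
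\end{align*}
The \emph{population IRLS} is \eqref{irls} with the sums replaced by integrals. It iterates the map
\begin{equation*}
T(\x)=\Pi\big(\x-\Phi'(\x)/(pM(\x))\big).
\end{equation*}
A point $\x\in\C$ is \emph{stationary} if $(\y-\x)^T\Phi'(\x)\geq0$ for all $\y\in\C$, or equivalently if $T(\x)=\x$.

In the \emph{sampling model}, the $\a_j$ are independent with a bounded density $\rho$, and $w_j=w(\a_j)$ for a fixed function $0<w\leq1$. We assume that $f=w\rho$ is log-concave, so that $\E\Phi_n=\Phi$ is as above. For the NLM weights this holds whenever $(\log\rho)''\preceq(2/h^2)\mathbf I$, so $\rho$ itself need not be unimodal.

The threshold $p_*$ is the zero of
\begin{equation}\label{D}
D(p)=\int_{-q}^\infty\frac{t^2-q^2}{(1+t^2)^{2-p/2}}\,dt .
\end{equation}
We check below that this zero is unique and lies in $(1/5,1/4)$.

\begin{theorem}\label{main}
Fix $d\geq2$ and $\eps\geq0$.
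\begin{enumerate}
\item Let $p_*\leq p<1$. For every log-concave density $f$, every $\x$ and every $\u\neq0$,
\begin{equation}\label{star}
\u^T\Phi'(\x)=0\quad\Longrightarrow\quad\u^T\Phi''(\x)\u>0 .
\end{equation}
The sublevel sets of $\Phi$ are convex. Every $\C$ contains exactly one stationary point $\x^\star$, which is the minimizer of $\Phi$ on $\C$. The population IRLS converges to $\x^\star$ from every initialization.

\item Let $0<p<p_*$. There are a uniform density $f$ on a box and a line $\C$ on which $\Phi$ has two local minimizers separated by a strict local maximum. There are two initializations from which the population IRLS sequences have no common limit point. With probability tending to one, the same is true of \eqref{irls} in the sampling model with $w=1$.

\item Let $p_*\leq p<1$ and $d\geq3$, and let $\C$ be $\R^d$ or any affine subspace. In the sampling model, start \eqref{irls} at the projected NLM estimate, or at any fixed point of $\C$. With probability
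\begin{equation*}
1-O\big(n^{1-d/(3-p)}(\log n)^{2d+1}\big),
\end{equation*}
$\Phi_n$ has a unique global minimizer on $\C$, and the iterates are well defined and converge linearly to it.
\end{enumerate}
\end{theorem}

The constant in part 3 may depend on everything except $n$. When $\eps=0$ and $\C=\R^d$, each $\a_j$ is a strict local minimizer of $\Phi_n$. Part 3 says that IRLS avoids all of them. For $7\times7$ patches, the failure probability is $O(n^{-15})$.

The theorem rests on an inequality in one variable. Put
\begin{equation*}
k(t)=(1+t^2)^{p/2-1},\qquad K(t)=\int_t^\infty k(s)\,ds .
\end{equation*}

\begin{proposition}\label{needle}
Let $p_*\leq p<1$, and let $f$ be a log-concave density on $\R$. Let $\E$ denote expectation under the probability density proportional to $kf$, and let $c=\E t$. Then
\begin{equation*}
H:=\E g>0,\qquad\text{where}\quad g(t)=1+c^2-\kappa\frac{(t-c)^2}{1+t^2}.
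\end{equation*}
\end{proposition}

We first record the facts we need about $D$. Differentiation shows that
\begin{equation*}
pK(t)+tk(t)=\int_t^\infty (s^2-q^2)(1+s^2)^{p/2-2}\,ds .
\end{equation*}
It follows that
\begin{equation}\label{Dmin}
pK(t)+tk(t)\geq D(p)\quad(t\leq0),\qquad\text{with equality at }t=-q .
\end{equation}
The function $D$ is strictly increasing, because
\begin{equation*}
D'(p)=\int_{-q}^\infty(1+t^2)^{p/2-2}\big[1+\tfrac12(t^2-q^2)\log(1+t^2)\big]\,dt
\end{equation*}
and the bracket is at least $1-\frac12\log2$. Next, $D(p)=pK(0)+p\int_0^qk-qk(q)$, where
\begin{equation*}
K(0)=\frac{\sqrt\pi\,\Gamma((1-p)/2)}{2\,\Gamma(1-p/2)},\qquad \arctan q\leq\int_0^qk\leq\kappa^{p/2}\arctan q .
\end{equation*}
For $p=\frac15,\frac14,\frac13$, we have, to within $10^{-4}$, $K(0)=1.8395,\ 1.9279,\ 2.1033$ and $qk(q)=0.5270,\ 0.5307,\ 0.5334$. This gives
\begin{equation}\label{Dval}
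D(1/5)<0,\qquad D(1/4)>0.129,\qquad D(1/3)>0.39 .
\end{equation}

We prove Proposition \ref{needle} in the next three subsections, where $p\geq p_*$ is fixed. We reduce a counterexample to an exponential density, pass to the one that decays fastest, and show that its optimality conditions are inconsistent.

\subsection{Reduction to exponential densities}

The following fact is used repeatedly. For real $m$ and $\Lambda$,
\begin{equation}\label{cubic}
(1+t^2)\big(g(t)-m-\Lambda(t-c)\big)\ \text{ is a nonzero polynomial of degree at most }3 .
\end{equation}
It is nonzero because it does not vanish at $t=\sqrt{-1}$.

\begin{proposition}\label{reduce}
If Proposition \ref{needle} fails, then it fails for some $f(t)=e^{-\lambda t}\mathbf 1_{(\alpha,\beta)}(t)$ with $\lambda>0$, $-\infty<\alpha<\beta\leq\infty$ and $c\geq0$.
\end{proposition}

\emph{Step 1: minimizers are log-affine.} Suppose that $f=e^{-V}$ minimizes $H$ among the log-concave densities that are supported in a given closed interval, possibly $\R$, and have a given value of $c$. Put $G=g-H-\Lambda(t-c)$, with $\Lambda$ chosen so that $\E[tG]=0$. We also have $\E G=0$.

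Let $\psi$ be one of the functions $(t-s)_+$, $V$ or $-V$. For small $\tau\geq0$, the density $fe^{-\tau\psi+\gamma t}$ is log-concave. By the implicit function theorem, we can choose $\gamma=\gamma(\tau)$ so that $c$ is unchanged. Minimality then gives $\E[\psi G]\leq0$. Thus
\begin{equation*}
F(s):=\E[(t-s)_+G]\leq0,\qquad \int F\,dV'=\E[VG]=0,
\end{equation*}
where the integral is over the interior of the support.

Both $F$ and $F'$ tend to zero at the two ends of the support. If $F$ vanished at an interior point, so would $F'$. By Rolle's theorem, $F''$ would then have four interior zeros. Since $F''$ is a positive multiple of $Gkf$, this contradicts \eqref{cubic}. So $F<0$ in the interior, and $V$ is affine there.

Now suppose that some density has $H<0$. After truncation we may assume that it has compact support. Fix this support interval and the value of $c$. The log-concave probability measures on the interval, together with the point masses, form a weakly compact set. So the minimum of $H$ is attained. A point mass has $H=1+c^2>0$, so the minimizer has a density, and this density is log-affine.

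If no density has $H<0$, then any counterexample has $H=0$ and is itself a minimizer. In both cases we obtain a counterexample $e^{-\lambda t}\mathbf 1_{(\alpha,\beta)}$ with $\lambda\in\R$. By reflection we may take $c\geq0$.

\emph{Step 2: identities.} For such a density, let $A$ and $B$ be the limits of $kf/\int kf$ at $\alpha$ and $\beta$. Terms belonging to an infinite endpoint are omitted. For a smooth $\chi$ that grows at most polynomially, together with its derivative, integration by parts gives
\begin{equation}\label{ibp}
\E\big[(\chi k)'/k\big]=\lambda\E\chi+B\chi(\beta)-A\chi(\alpha).
\end{equation}
Taking $\chi=t-c$, we get
\begin{equation*}
J:=A(c-\alpha)+B(\beta-c)=1-\kappa\E\frac{t(t-c)}{1+t^2},\qquad J>0 .
\end{equation*}
Expanding the definition of $H$ now gives
\begin{align}
H&=J+c^2+c\kappa\,\E\frac{t-c}{1+t^2},\label{H0}\\
H&=pc^2+(1-c^2)J+c(1+c^2)S,\qquad S:=\kappa\E\frac{t}{1+t^2}=A-B-\lambda.\label{H1}
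\end{align}
The last equality is \eqref{ibp} with $\chi=1$. Finally, $\chi=(t-c)(1+ct)$ satisfies $(\chi k)'/k=g+pc(t-c)$. With $v=\E(t-c)^2$, this gives
\begin{equation}\label{H2}
H=c\lambda v+B(\beta-c)(1+c\beta)+A(c-\alpha)(1+c\alpha).
\end{equation}

\emph{Step 3: the case $\lambda\leq0$.} Here $\beta$ is finite. Suppose first that $c\leq1$. If $c=0$, then $H=J>0$. If $c>0$, then $\beta>0$, and $f(t)-f(-t)$ is nonnegative on $(0,\beta)$ and nonpositive on $(\beta,\infty)$. Since $1/(1+t^2)$ decreases on $(0,\infty)$, we get $S\geq\kappa c/(1+\beta^2)>0$. Then $H>0$ by \eqref{H1}. So a counterexample must have $c>1$.

For $c>1$, the function $g$ is positive and decreasing on $[c,\infty)$. Put $G=g-\Lambda(t-c)$ with $\Lambda=g(\beta)/(\beta-c)>0$. Then $G$ is positive on $[c,\beta)$, negative on $(\beta,\infty)$, and positive near $-\infty$. We have $\E G=H\leq0$. By \eqref{cubic}, the set $\{t<c:G(t)<0\}$ is therefore a bounded interval $(s_0,s_1)$ with $s_1>\alpha$. Define
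\begin{equation*}
\tilde f(t)=f(s_1)e^{-\tilde\lambda(t-s_1)}\mathbf 1_{(\tilde\alpha,\infty)}(t),\qquad\tilde\alpha=\max(\alpha,s_0).
\end{equation*}
The mean under $k\tilde f$ tends to $\infty$ as $\tilde\lambda\downarrow0$, and to $\tilde\alpha<c$ as $\tilde\lambda\to\infty$. Choose $\tilde\lambda>0$ so that this mean equals $c$. Since $\tilde\lambda>\lambda$, we have $G\cdot(\tilde f-f)\leq0$ on each of the four intervals cut out by $\tilde\alpha,s_1,\beta$. Hence
\begin{equation*}
\int gk\tilde f=\int Gk\tilde f\leq\int Gkf\leq0 .
\end{equation*}
So $\tilde f$ is a counterexample of the required form. This proves Proposition \ref{reduce}.

\subsection{The extremal counterexample}

\begin{proposition}\label{system}
If Proposition \ref{needle} fails, then there are $\eta,z,\theta>0$ and $\delta\geq D(p)$ such that the numbers
\begin{equation*}
\xi=1-z\eta,\qquad\sigma=\frac{1+\eta^2}{\xi},\qquad\omega=\frac{q^2-z^2}{1+z^2}
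\end{equation*}
are positive and
\begin{align}
\theta(1-\omega\xi/2)&\leq\omega z,\label{sa}\\
2p\eta&=\omega\xi\big(z-\eta+\theta(1+\eta^2)\big),\label{sb}\\
\theta\sigma(\sigma/q^2+\eta^2)&\geq\eta(1+\sigma)+\delta(1-\theta\sigma\eta).\label{sc}
\end{align}
\end{proposition}

Consider all the counterexamples of the form given in Proposition \ref{reduce}, and write $b=-\alpha$. By \eqref{H2}, each of them has $c>0$ and $cb>1$. Since $k$ decreases on $(0,\infty)$, we have $c\leq\E[t\mid t>0]\leq1/\lambda$, and so $b>\lambda$. From $c\geq0$ we also get
\begin{equation*}
\int_0^btk(t)e^{\lambda t}\,dt\leq\int_0^\beta tk(t)e^{-\lambda t}\,dt\leq\lambda^{-2}.
\end{equation*}
Thus $\beta\geq b$, and $b$ is bounded above once $\lambda$ is bounded below. So, for every $\lambda_0>0$, the counterexamples with $\lambda\geq\lambda_0$ form a compact set, with $\beta=\infty$ allowed.

Choose a counterexample with the largest $\lambda$. Since $c>0$ there, we have $H>0$ at all nearby parameters with a larger $\lambda$. Therefore
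\begin{equation*}
H=0,\qquad\partial_\lambda H\geq0,\qquad\partial_\alpha H=0,\qquad\text{and }\ \partial_\beta H=0\ \text{ if }\beta<\infty .
\end{equation*}
Put $X=J/c>0$. By \eqref{H0},
\begin{equation}\label{mom}
\kappa\E\frac{t-c}{1+t^2}=-c-X,
\end{equation}
and so $\E[\partial_cg]=-2X$. A variation $\dot f$ of $f$ therefore changes $H$, to first order, by $\int Gk\dot f/\int kf$, where
\begin{equation*}
G=g-2X(t-c).
\end{equation*}
The conditions above become $\E G=0$, $\E[tG]\leq0$, $G(\alpha)=0$, and $G(\beta)=0$ if $\beta<\infty$.

If $\beta$ were finite, $\E G=0$ would give a third zero $t_0\in(\alpha,\beta)$. We would then have $(1+t^2)G=2X(t-\alpha)(t-t_0)(\beta-t)$, and so $\E[tG]=\E[(t-t_0)G]>0$. Hence $\beta=\infty$.

Now define
\begin{equation*}
\eta=\frac1c,\qquad z=\frac{cb-1}{c+b},\qquad\theta=\frac{c\lambda}{X}.
\end{equation*}
Direct calculation gives $\xi=(1+c^2)/(c(c+b))>0$, and
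\begin{equation*}
\sigma=1+b\eta,\qquad b=z\sigma+\eta,\qquad A=\frac X\sigma,\qquad\frac{(c+b)^2}{1+b^2}=\frac{1+c^2}{1+z^2}.
\end{equation*}
The condition $G(-b)=0$ reads $2X(c+b)=\omega(1+c^2)$, that is,
\begin{equation}\label{X}
2X\eta=\omega\xi .
\end{equation}
In particular, $\omega>0$. Dividing \eqref{H1} by $c^2$, we get
\begin{equation}\label{pX}
p=X\big(z-\eta+\theta(1+\eta^2)\big).
\end{equation}
Together, \eqref{X} and \eqref{pX} give \eqref{sb}.

For \eqref{sa}, we use the identity $(t-c)^3=(t-c)(1+t^2)-2c(t-c)^2-(1+c^2)(t-c)$. With \eqref{mom} and $H=0$, it gives
\begin{equation*}
0\geq\E[(t-c)G]=(1+c^2)(c-X)-2Xv .
\end{equation*}
By \eqref{H2}, $\lambda v=X(cb-1)$. Multiplying by $\lambda$, we obtain
\begin{equation*}
\lambda(1+c^2)(c-X)\leq2X^2z(c+b)=X\omega z(1+c^2),
\end{equation*}
which is \eqref{sa}.

The threshold enters in \eqref{sc}. Let $m=K/k$, so that $m'=-1+\kappa tm/(1+t^2)$. For $t>0$ we have $K(t)\leq(1+t^2)k(t)/(q^2t)$. Indeed, both sides vanish at infinity, and the right side has derivative $-k-k/(q^2t^2)\leq K'$. It follows that $m'\leq1/q^2$ on all of $\R$. Taking $\chi=m$ in \eqref{ibp}, we get
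\begin{equation*}
Am(-b)=1+\lambda\E m\leq1+\lambda\big(m(-b)+(c+b)/q^2\big).
\end{equation*}
Put $\delta=pm(-b)-b$. By \eqref{Dmin} and $D(p)\geq0$, we have $\delta\geq D(p)/k(b)\geq D(p)$. Multiply the last display by $p\sigma/X$ and use \eqref{pX}:
\begin{equation*}
(1-\theta\sigma\eta)(b+\delta)\leq\sigma\big(z-\eta+\theta(1+\eta^2)\big)+p\theta\sigma^2/q^2 .
\end{equation*}
Since $b=z\sigma+\eta$ and $b\eta=\sigma-1$, this is \eqref{sc}. Proposition \ref{system} is proved.

\subsection{Excluding the extremal counterexample}

\begin{proposition}\label{infeasible}
For $p_*\leq p<1$, the system in Proposition \ref{system} has no solution.
\end{proposition}

Suppose it has one. Since $p>1/5$, we have $\omega\leq q^2\leq0.8$ and $z^2<0.8$. We bound $\theta/q^2$ from above in two ways. First, \eqref{sa} gives $\theta\leq2z(q^2-z^2)/(1+p+3z^2)$, and hence
\begin{equation}\label{abs}
\frac\theta{q^2}\leq\tau(z):=\frac{5z(4-5z^2)}{6(2+5z^2)}<0.382 .
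\end{equation}
The maximum of $\tau$ is attained at $5z^2=\sqrt{33}-5$. In particular, $\theta<0.306$. Second, inserting $\omega z\geq\theta(1-\omega/2)$ in \eqref{sb} gives
\begin{equation}\label{rel}
\frac\theta{q^2}\leq\eta Q,\qquad Q:=\frac{2p/\xi+\omega}{q^2(1+\omega/2)}.
\end{equation}

\emph{Step 1: $\eta<1/2$.} Since $z\eta=1-\xi\leq1-\omega\xi/2$, \eqref{sa} gives $\theta\eta\leq\omega\leq0.8$. Suppose that $\eta\geq1/2$. Then $\theta(1+\eta^2)-\eta\leq-0.11$. For $\eta\leq5/2$ this follows from $\theta<0.306$ by convexity in $\eta$, and for larger $\eta$ we also use $\theta\eta\leq0.8$. So \eqref{sb} gives $0.2\leq\omega(z-0.11)$. This is impossible, because $0.8z-z^3<0.276$ implies
\begin{equation*}
(0.8-z^2)(z-0.11)<0.188+0.11z^2<0.2(1+z^2).
\end{equation*}

\emph{Step 2: a simpler form of \eqref{sc}.} We have $\eta+z\leq1.4$ and $1+\eta^2+\xi\geq2-z^2/4\geq1.8$. Hence
\begin{equation*}
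\frac{1-\theta\sigma\eta}{1+\sigma}\geq\frac12-\frac{\eta(\eta+z)}{2(1+\eta^2+\xi)}-\theta\eta\geq\frac12-0.7\eta>0 .
\end{equation*}
So \eqref{sc} implies
\begin{equation}\label{key}
\frac\theta{q^2}\,\Theta(\eta,z)\geq\eta+\delta\Big(\frac12-0.7\eta\Big),\qquad\Theta(\eta,z):=\frac{\sigma(\sigma+0.8\eta^2)}{1+\sigma}.
\end{equation}
The function $\Theta$ increases in both variables.

\emph{Step 3: using \eqref{abs}.} We have $\partial_z\log\Theta\leq1.5\eta/\xi\leq1.5/(2-z)$. For $1/2\leq z<\sqrt{0.8}$, this gives
\begin{equation*}
\partial_z\log(\tau\Theta)\leq\Big(\frac1z+\frac{1.5}{2-z}\Big)-\frac{10z}{4-5z^2}-\frac{10z}{2+5z^2}\leq3-1.8-1.4<0 .
\end{equation*}
Put $\tau_0=0.382$ if $z\leq1/2$, and $\tau_0=0.353>\tau(1/2)$ if $z>1/2$. In both cases the left side of \eqref{key} is at most $\tau_0\Theta(\eta,\frac12)$. Here
\begin{equation*}
\Theta(\eta,\tfrac12)=\frac{N_1(\eta)}{N_2(\eta)}=\frac{1+2.8\eta^2-0.4\eta^3+1.8\eta^4-0.4\eta^5}{2-1.5\eta+1.25\eta^2-0.5\eta^3}.
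\end{equation*}
On $[0,\frac12]$, the function $N_1$ is convex and $\eta N_2$ is concave. At $\eta=0.25,\ 0.3,\ 0.5$, we have $N_1\leq1.176,\ 1.255,\ 1.75$ and $\eta N_2\geq0.423,\ 0.494,\ 0.75$, respectively. So $\tau_0N_1<\eta N_2$ on $[0.3,0.5]$ if $z\leq1/2$, and on $[0.25,0.5]$ if $z>1/2$. Since $\delta\geq0$, \eqref{key} forces $\eta<0.3$ in the first case and $\eta<0.25$ in the second.

For $\eta\leq0.3$, we have $N_1\leq1+2.9\eta^2$ and $N_2\geq2-1.5\eta+\eta^2$. These give $\Theta(\eta,\frac12)\leq\frac12+\eta$, and so
\begin{equation*}
\tau_0\big(\tfrac12+\eta\big)\geq\eta+\delta\big(\tfrac12-0.7\eta\big).
\end{equation*}
We now use \eqref{Dval}. If $p\geq1/3$, then $\delta>0.39$, and this inequality is false. If $p\geq1/4$, then $\delta>0.129$, and it gives $\eta<0.25$ for $z\leq1/2$ and $\eta<0.21$ for $z>1/2$.

\emph{Step 4: using \eqref{rel}.} By \eqref{rel} and \eqref{key},
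\begin{equation}\label{last}
Q\Theta\geq1+\delta\Big(\frac1{2\eta}-0.7\Big).
\end{equation}
Four cases remain. In each of them $2p/\xi<2$, so $Q$ increases with $\omega$. We bound $\omega$ by $1-p$ when $z\leq1/2$, and by $0.44$ when $z>1/2$. The resulting bounds on $Q$ increase with $p$, and we obtain the following table.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cc|ccccc|c}
$p$ & $z$ & $\eta\leq$ & $\xi\geq$ & $Q\leq$ & $\Theta\leq$ & $Q\Theta\leq$ & right side of \eqref{last} $\geq$\\ \hline
$[p_*,\frac14]$ & $\leq\frac12$ & $0.30$ & $0.850$ & $1.298$ & $0.761$ & $0.99$ & $1$\\
$[p_*,\frac14]$ & $>\frac12$ & $0.25$ & $0.775$ & $1.186$ & $0.822$ & $0.98$ & $1$\\
$[\frac14,\frac13]$ & $\leq\frac12$ & $0.25$ & $0.875$ & $1.608$ & $0.694$ & $1.12$ & $1.16$\\
$[\frac14,\frac13]$ & $>\frac12$ & $0.21$ & $0.810$ & $1.553$ & $0.746$ & $1.16$ & $1.21$
\end{tabular}
\end{center}
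Every row contradicts \eqref{last}. This proves Proposition \ref{infeasible}, and with it Proposition \ref{needle}.

\subsection{Global convergence and sharpness of the threshold}

To pass to $\R^d$, we use Klartag's needle decomposition \cite[Theorem 1.2]{Kla}. For Lebesgue measure it says the following. Let $\varphi$ satisfy $\int(1+\|\a\|)|\varphi|<\infty$ and $\int\varphi=0$. Then Lebesgue measure on $\R^d$ is a mixture of measures $\nu_I$ such that, for almost every $I$:
\begin{itemize}
\item $\nu_I$ is a point mass or has a log-concave density, not necessarily integrable, on an interval of a line;
\item $\int\varphi\,d\nu_I=0$.
\end{itemize}

\emph{Proof of part 1.} To prove \eqref{star}, take $\x=0$ and $\|\u\|=1$, and apply the decomposition to $\varphi(\a)=|\a|_\eps^{p-2}(\u^T\a)f(\a)$. For almost every $I$, both $f$ and $|\a|_\eps^{p-2}f$ are $\nu_I$-integrable. It suffices to show that, for each such $I$ with $f\nu_I\neq0$,
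\begin{equation}\label{oneneedle}
\int|\a|_\eps^{p-2}\Big[1-\kappa\frac{(\u^T\a)^2}{|\a|_\eps^2}\Big]f\,d\nu_I>0 .
\end{equation}
This is clear if $\u^T\a$ vanishes on the needle, which covers the point masses.

Otherwise, write the line as $\y+s\vv$, with $\|\vv\|=1$ and $\y\perp\vv$, and put $\ell=|\y|_\eps$. If $\ell=0$, the condition $\int\varphi\,d\nu_I=0$ puts the origin in the interior of the support of $f\nu_I$. Then $|s|^{p-2}f$ is not integrable, a contradiction. So $\ell>0$, and we can set $s=\ell t$. We get
\begin{equation*}
|\a|_\eps^2=\ell^2(1+t^2),\qquad\u^T\a=\ell(u_0+u_1t),\qquad u_0^2+u_1^2\leq1 .
\end{equation*}
The measure $f\nu_I$ has a log-concave density in $t$. In the notation of Proposition \ref{needle}, the condition $\int\varphi\,d\nu_I=0$ says that $u_0=-cu_1$. Hence $u_1^2\leq1/(1+c^2)$, and the bracket in \eqref{oneneedle} is at least $g(t)/(1+c^2)$. Proposition \ref{needle} gives \eqref{oneneedle}, and \eqref{star} follows.

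On any line, $\Phi$ tends to infinity at both ends, and by \eqref{star} each of its critical points is a strict local minimum. So it has exactly one critical point on the line, and is strictly monotone on each side of it. The sublevel sets are therefore convex. Moreover, $(\y-\x)^T\Phi'(\x)\geq0$ and $\y\neq\x$ imply $\Phi(\y)>\Phi(\x)$. So $\C$ contains exactly one stationary point, the minimizer $\x^\star$.

For the convergence we use the majorizer of \cite{VE,C13}. By concavity of $s\mapsto s^{p/2}$,
\begin{equation}\label{mm}
\Phi(\y)\leq\Phi(\x)+(\y-\x)^T\Phi'(\x)+\tfrac p2M(\x)\|\y-\x\|^2 .
\end{equation}
The point $T(\x)$ minimizes the right side over $\C$. For $\x\in\C$, this gives
\begin{equation*}
\Phi(T(\x))\leq\Phi(\x)-\tfrac p2M(\x)\|T(\x)-\x\|^2 .
\end{equation*}
The iterates thus stay in a compact set, on which $M$ is bounded below, and their steps tend to zero. Since $T$ is continuous, every limit point is a fixed point, and so equals $\x^\star$.

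\emph{Proof of part 2.} In the notation of Proposition \ref{needle}, take $f=\mathbf 1_{(-q,\beta)}$ and let $\beta\to\infty$. Then $c\to\infty$. By dominated convergence,
\begin{equation*}
\frac H{1+c^2}\to\frac1{K(-q)}\int_{-q}^\infty\Big(1-\frac\kappa{1+t^2}\Big)k(t)\,dt=\frac{D(p)}{K(-q)}<0 .
\end{equation*}
Fix $\beta$ with $H<0$. Consider the uniform measure on the segment $[-q,\beta]\times\{(1,0,\ldots,0)\}$, with $\eps=0$. At the origin, its cost has zero first derivative and negative second derivative in the direction $(1,-c,0,\ldots,0)$.

Now thicken the segment to a thin box, and allow a small $\eps\geq0$. The gradient at the origin, which is nonzero, and the Hessian there change continuously. So a nearby direction $\u$ has $\u^T\Phi'(0)=0$ and $\u^T\Phi''(0)\u<0$. By scaling, any given $\eps$ can be reached. On the line $\C=\R\u$, the origin is a strict local maximum of $\Phi$, with a local minimizer on each side.

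Choose $\x_\pm\in\C$ on the two sides of the origin with $\Phi(\x_\pm)<\Phi(0)$. The right side of \eqref{mm} is convex in $\y$, so $\Phi\leq\Phi(\x)$ on the whole segment from $\x$ to $T(\x)$. The iterates from $\x_\pm$ can therefore neither cross nor approach the origin. By the law of large numbers, $\Phi_n(\x_\pm)<\Phi_n(0)$ with probability tending to one, and the same argument then applies to \eqref{irls}.

\subsection{Finitely many patches and the convergence rate}

We now prove part 3. The difficulty is that, for $\eps=0$, the weights in \eqref{irls} blow up at the data points. We show that the iterates follow the population iterates so closely that they never approach a data point. Below, $C$ denotes constants independent of $n$, and
\begin{equation*}
r=n^{-1/(3-p)},\qquad R=r\log^2n .
\end{equation*}

\emph{Step 1: the population iterates.} Since $d\geq3$, the function $\|\a\|^{p-3}$ is locally integrable, so $M$ and $T$ are $C^1$. On the direction space of $\C$, the derivative of $T$ at $\x^\star$ is the compression of $\mathbf I-\Phi''(\x^\star)/(pM(\x^\star))$. By \eqref{star} and $\Phi''\preceq pM\mathbf I$, its eigenvalues lie in $[0,1)$. So $T$ is a contraction near $\x^\star$ in $\C$.

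Let $\y^{(0)}$ be $\Pi(\int\a f/\int f)$ for the NLM initialization, and the given point otherwise. By part 1, the iterates $\y^{(t+1)}=T(\y^{(t)})$ converge to $\x^\star$, and we have just seen that they do so linearly. The set $Y=\{\x^\star,\y^{(0)},\y^{(1)},\ldots\}$ is therefore covered by $O(\log n)$ balls of radius $R$. Since $\rho$ is bounded,
\begin{equation}\label{empty}
\text{no $\a_j$ lies within distance $2R$ of $Y$,}
\end{equation}
except with probability $O(nR^d\log n)$. This is the bound stated in the theorem.

\emph{Step 2: a smoothed cost.} Fix a smooth nondecreasing function $\zeta$ on $[0,\infty)$ with $\zeta(s)\geq\max(s,\frac12)$, and $\zeta(s)=s$ for $s\geq1$. For $s=\|\x-\a\|^2$, replace the weight $(s+\eps)^{p/2-1}$ by
\begin{equation*}
\tilde\mu(s)=\big(r^2\zeta(s/r^2)+\eps\big)^{p/2-1}.
\end{equation*}
Replace the loss $(s+\eps)^{p/2}$ by the antiderivative of $\frac p2\tilde\mu$ that agrees with it for $s\geq r^2$. Let $\tilde\Phi_n$ and $\tilde T_n$ be the resulting cost and IRLS map, and put $\tilde M_n(\x)=\frac1n\sum_jw_j\tilde\mu(\|\x-\a_j\|^2)$.

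For $s\leq r^2$, the new loss exceeds the old one by a nonnegative amount that is at most
\begin{equation*}
(r^2+\eps)^{p/2}-\eps^{p/2}\leq r^2(r^2+\eps)^{p/2-1}\leq r^2\tilde\mu(s).
\end{equation*}
Hence
\begin{equation}\label{gap}
0\leq\tilde\Phi_n-\Phi_n\leq r^2\tilde M_n .
\end{equation}

\emph{Step 3: concentration.} The variables $w_j$ and $w_j\|\a_j\|$ have finite exponential moments, because $e^{sw\|\a\|}-1\leq w\,(e^{s\|\a\|}-1)$ for $s>0$, and $f$ decays exponentially. By Bernstein's inequality \cite{BLM}, with probability $1-O(n^{-d})$ we have $\|\x^{(0)}-\y^{(0)}\|\leq Cr\log n$, $\Phi_n(\x^\star)\leq C$, and
\begin{equation*}
\Phi_n(\x)\geq\frac1n\sum_jw_j\big(\|\x\|^p-\|\a_j\|^p\big)\geq C^{-1}\|\x\|^p-C\qquad\text{for all }\x .
\end{equation*}
So there is a fixed ball $\mathcal B$, containing a neighborhood of $Y$, outside which $\Phi_n>\Phi_n(\x^\star)$.

The summands of $\tilde M_n$, $\tilde\Phi_n'$ and $\tilde\Phi_n''$ are bounded by
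\begin{equation*}
Cw_j\big(1+\max(r,\|\x-\a_j\|)^{p-2}\big)\leq Cr^{p-2}=Cnr .
\end{equation*}
Their second moments are at most $C+Cr^{p-1}\int\|\x-\a\|^{p-3}f\leq Cnr^2$. Their means differ from $M$, $\Phi'$ and $\Phi''$ by $O(r^{d+p-2})=O(r)$, and they are $Cn$-Lipschitz in $\x$. We apply Bernstein's inequality on an $n^{-2}$-net of $\mathcal B$. With probability $1-O(n^{-d})$, this gives
\begin{equation}\label{conc}
\sup_{\mathcal B}\Big(|\tilde M_n-M|+\|\tilde\Phi_n'-\Phi'\|+\|\tilde\Phi_n''-\Phi''\|\Big)\leq Cr\log n .
\end{equation}
From now on we assume \eqref{empty} and the events of this step, and take $n$ large.

\emph{Step 4: following the population iterates.} By \eqref{conc}, $\|\tilde T_n-T\|\leq Cr\log n$ on $\mathcal B$. The map $T$ is Lipschitz on $\mathcal B$. After a fixed number of steps, $\y^{(t)}$ is well inside the neighborhood in which $T$ contracts. By induction, the $t$-th iterate of $\tilde T_n$ from $\x^{(0)}$ is within $Cr\log n=o(R)$ of $\y^{(t)}$, uniformly in $t$.

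By \eqref{empty}, the smoothing has no effect within distance $R$ of $Y$. So these are the true iterates $\x^{(t)}$. For all large $t$, they lie in
\begin{equation*}
U=\{\x\in\C:\|\x-\x^\star\|<R\}.
\end{equation*}

\emph{Step 5: the global minimizer.} By part 1, there is $\gamma>0$ such that $\Phi(\x)-\Phi(\x^\star)\geq\gamma\|\x-\x^\star\|^2$ on $\C\cap\mathcal B$. On this set, \eqref{gap} and \eqref{conc} give
\begin{equation*}
\Phi_n(\x)-\Phi_n(\x^\star)\geq\gamma\|\x-\x^\star\|^2-C(r\log n)\|\x-\x^\star\|-Cr^2 .
\end{equation*}
The right side is positive for $\|\x-\x^\star\|\geq R$. So every global minimizer of $\Phi_n$ on $\C$ lies in $U$.

On $U$ we have $\Phi_n=\tilde\Phi_n$, $\Phi_n''=\Phi''(\x^\star)+o(1)$ and $\tilde M_n=M(\x^\star)+o(1)$. So $\Phi_n$ is strictly convex on $U$, and its global minimizer $\hat\x$ is unique. For $\x^{(t)}\in U$, integrating the Hessian from $\hat\x$ to $\x^{(t)}$ gives
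\begin{equation*}
\x^{(t+1)}-\hat\x=\big(T'(\x^\star)+o(1)\big)\big(\x^{(t)}-\hat\x\big),
\end{equation*}
where the $o(1)$ is uniform in $t$. By Step 1, the convergence to $\hat\x$ is linear. This completes the proof of Theorem \ref{main}.

\section{Discussion}

When $f$ is the indicator of a convex body and $\eps=0$, the minimizers of $\Phi$ are the radial centers of order $d+p$. O'Hara \cite{OH12} proved that a convex body has a unique center for orders at most $1$ and at least $d+1$, and conjectured uniqueness for every order. The results in the literature for intermediate orders that we know of restrict the body, for example to axially symmetric planar bodies \cite{Sak} or to bodies close to a ball \cite{OH11,OH21}. Theorem \ref{main} concerns a stronger property, the convexity of all sublevel sets, and it determines the orders between $d$ and $d+1$ for which this property always holds. In particular, it gives uniqueness for all orders at least $d+p_*$.

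Several of our tools are borrowed. The reduction to needles is the localization method of Lov\'asz and Simonovits \cite{LS}, in the form given by Klartag \cite{Kla}. That extremal needles are log-affine is a known principle \cite{KLS,FG}; we included a proof because we need strict inequality for unbounded supports. Transferring a population landscape to a sample by concentration is the approach of Mei, Bai and Montanari \cite{MBM}. Their losses are smooth, whereas for $\eps=0$ our sample cost has $n$ local minima that the population cost lacks. The main new ingredient is Proposition \ref{needle}, with its exact range of exponents.

The results have limits. For $p<p_*$, the spurious stationary point in part 2 belongs to a constrained problem, and we make no claim about $\C=\R^d$ in that range. The proof of part 3 applies to any $0<p<1$ for which $\Phi$ has a single stationary point on $\C$, with positive definite Hessian along $\C$. We do not claim that the exponent $1-d/(3-p)$ is optimal. Finally, the sampling model is an idealization. It treats the patches as independent although neighboring patches overlap, and log-concavity excludes neighborhoods in which two well-separated clusters both keep substantial weight.

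\begin{thebibliography}{99}
\bibitem{C13} K. N. Chaudhury, ``On the convergence of the IRLS algorithm in non-local patch regression,'' \emph{IEEE Signal Process. Lett.}, vol. 20, 2013.
\bibitem{BCM} A. Buades, B. Coll, and J.-M. Morel, ``A review of image denoising algorithms, with a new one,'' \emph{Multiscale Model. Simul.}, vol. 4, 2005.
\bibitem{CS12} K. N. Chaudhury and A. Singer, ``Non-local Euclidean medians,'' \emph{IEEE Signal Process. Lett.}, vol. 19, 2012.
\bibitem{CS13} K. N. Chaudhury and A. Singer, ``Non-local patch regression: Robust image denoising in patch space,'' in \emph{Proc. IEEE ICASSP}, 2013.
\bibitem{VE} H. Voss and U. Eckhardt, ``Linear convergence of generalized Weiszfeld's method,'' \emph{Computing}, vol. 25, 1980.
\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems,'' \emph{Math. Program.}, vol. 137, 2013.
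\bibitem{YT} R. Yamasaki and T. Tanaka, ``Convergence analysis of mean shift,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol. 46, 2024.
\bibitem{Ibr} I. A. Ibragimov, ``On the composition of unimodal distributions,'' \emph{Theory Probab. Appl.}, vol. 1, 1956.
\bibitem{And} T. W. Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \emph{Proc. Amer. Math. Soc.}, vol. 6, 1955.
\bibitem{Pre} A. Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol. 34, 1973.
\bibitem{BL} H. J. Brascamp and E. H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems,'' \emph{J. Funct. Anal.}, vol. 22, 1976.
\bibitem{Kla} B. Klartag, ``Needle decompositions in Riemannian geometry,'' \emph{Mem. Amer. Math. Soc.}, vol. 249, no. 1180, 2017.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
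\bibitem{OH12} J. O'Hara, ``Renormalization of potentials and generalized centers,'' \emph{Adv. Appl. Math.}, vol. 48, 2012; arXiv:1008.2731.
\bibitem{Sak} S. Sakata, ``Extremal problems for the solid angle,'' arXiv:1103.1727.
\bibitem{OH11} J. O'Hara, ``Uniqueness of radial centers of parallel bodies,'' arXiv:1109.5069.
\bibitem{OH21} J. O'Hara, ``Uniqueness of centers of nearly spherical bodies,'' arXiv:2103.07685.
\bibitem{LS} L. Lov\'asz and M. Simonovits, ``Random walks in a convex body and an improved volume algorithm,'' \emph{Random Struct. Algorithms}, vol. 4, 1993.
\bibitem{KLS} R. Kannan, L. Lov\'asz, and M. Simonovits, ``Isoperimetric problems for convex bodies and a localization lemma,'' \emph{Discrete Comput. Geom.}, vol. 13, 1995.
\bibitem{FG} M. Fradelizi and O. Gu\'edon, ``The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem,'' \emph{Discrete Comput. Geom.}, vol. 31, 2004.
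\bibitem{MBM} S. Mei, Y. Bai, and A. Montanari, ``The landscape of empirical risk for nonconvex losses,'' \emph{Ann. Statist.}, vol. 46, 2018.
\end{thebibliography}

\end{document}
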